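# Uncoupled spiking controllers find the resonance of a lightly damped body: a factor-two law for multi-segmented soft crawlers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place a spiking controller, made of a linear synapse and a bistable switch, on each actuator of an elastic body. Each controller senses only its own strain and communicates with no other. We assume rationally independent natural frequencies, narrow hysteresis, and weak damping, friction and actuation, and we assign an explicit gain to each vibration mode. If one mode strains every actuator, and its gain is positive and more than twice every other gain, the controllers synchronize and the closed loop converges to an exponentially stable gait at the resonance of that mode. This holds on any compact set of initial states in which the mode is present, once the small parameters are small enough. The factor two is sharp. In generic crawlers with any number of nearly equal segments and mild friction, a slow leaky integrator selects the fundamental mode without being tuned to it. For long crawlers with a generic, nearly uniform mass profile, and with friction, leak and initial state scaled with length, the segment damping and the hysteresis may be arbitrary. Convergence then holds up to a relative error that vanishes with length, and the speed grows linearly with length.

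**Index Terms.** Spiking control systems, soft robotics, decentralized control, resonance.

## I. Introduction

An animal with many muscles must make them agree on one rhythm, and its body can carry the information they need. Mechanical coupling synchronizes contractile elements in models of insect flight muscle [2], the joints of compliant robot arms [3], and independently actuated robotic wings [4]. In soft crawlers, local strain feedback has been proposed as a substitute for a central clock [5]. For soft robots, where wiring and computation are scarce, coordination through the body alone is an attractive architecture.

Arbelaiz, Franci, Leonard, Sepulchre and Bamieh [1] studied its elementary unit, a two-segmented crawler driven by one bistable neuron. They found a stable gait by numerical continuation. By harmonic balance, they showed that the best switching threshold aligns the actuator force with the strain rate and drives the body at resonance. They left open basin-level guarantees, self-tuning to resonance, and the extension to many segments.

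These questions are linked. A body with many segments has many resonances, and identical local controllers can feed all of them. Will the controllers agree on one, and which will it be?

The closest earlier work is that of Iwasaki and coauthors [6]–[8]. They identified negative integral feedback as a mechanism of resonance entrainment, and studied uncoupled oscillators on bodies with several degrees of freedom. We use the same mechanism. Their analysis rests on harmonic balance, which does not determine basins of attraction.

Stability proofs for spiking feedback are available for a pendulum [9], and for one neuron and one plant whose events already alternate [10]. Global convergence is known for crawlers whose shape is prescribed in open loop [11].

Competition between modes is classical [12], [13]. So is the fact that a hard limiter gives a weak tone half the gain of a strong one [14], [15]. Our main tool is a Lyapunov function that turns this local fact about two tones into a global statement about any number of modes and limiters.

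*Main Contributions.*

1. We give an explicit condition under which uncoupled spiking controllers synchronize at a chosen resonance of a lightly damped body with rationally independent frequencies (Theorem IV.1). The theorem concerns the switched system itself, with nonlinear friction. As the small parameters vanish, the basin exhausts all states outside a subspace of codimension two. The constant in the condition is optimal (Proposition IV.2).
2. We verify the condition for generic, nearly uniform crawlers of every length, under upper bounds on the synaptic leak and on the slope of the friction (Theorem V.1).
3. For long crawlers with suitably scaled friction, leak and initial state, we prove approximate convergence without assuming that the segments are lightly damped (Theorem V.2).

*Paper Structure.* §II collects preliminaries and §III introduces the closed loop. §IV establishes the factor-two law, with technical proofs in Appendix I. §V applies it to crawlers, with proofs in Appendix II. §VI concludes.

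## II. Mathematical Preliminaries

*a) Notation.* $\mathbb E$ denotes the average over independent, uniformly distributed phases $\theta,\theta_1,\theta_2,\dots$. A dot denotes $d/dt$, and a prime on a state variable denotes $d/d\tau$, where $\tau=\varepsilon t$. The imaginary unit is $\mathbf i$. Numbers are *rationally independent* if no nontrivial finite integer combination of them vanishes.

*b) Equidistribution.* We use the following form of the Kronecker–Weyl theorem, which underlies the method of averaging [16].

**Lemma II.1.** *Let $\varepsilon_\nu\to0$, and let $\omega^\nu\to\omega\in\mathbb R^l$, where $\omega$ has rationally independent entries. Let $f$ be bounded and Borel on $[\tau_1,\tau_2]\times\mathbb T^l$, and continuous at almost every point. Then, for any offsets $\theta^\nu$,*
$$\int f(\tau,\theta^\nu+\omega^\nu\tau/\varepsilon_\nu)\,d\tau\to\int\mathbb E f(\tau,\theta_1,\dots,\theta_l)\,d\tau .$$

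*Proof.* For products of a continuous function of $\tau$ and a character of $\mathbb T^l$, this is the Riemann–Lebesgue lemma. Hence the occupation measures converge weakly, and the portmanteau theorem applies. ∎

*c) Two tones in a limiter.* For $x\ge0$ define
$$L(x):=\mathbb E\,\frac{x+\cos\theta}{|x+e^{\mathbf i\theta}|},\qquad L(\infty):=1 .$$

**Lemma II.2.** *For all $x\in[0,\infty]$,*
$$\min\{x/2,\;2/\pi\}\le L(x)\le\min\{3x/4,\;1\}.\tag{1}$$

*Proof.* $L$ is continuous, equals $\frac d{dx}\mathbb E|x+e^{\mathbf i\theta}|$, and satisfies $L(1)=2/\pi$. Put $c_l=\binom{1/2}{l}$.

For $x<1$, Parseval's identity for $(1+xe^{\mathbf i\theta})^{1/2}$ gives $\mathbb E|x+e^{\mathbf i\theta}|=\sum_lc_l^2x^{2l}$. So $L(x)/x$ increases from $1/2$ to $2/\pi$ on $(0,1]$.

For $x>1$, the same expansion in $1/x$ gives $L(x)=1-\sum_{l\ge1}(2l-1)c_l^2x^{-2l}$. This is increasing, and is at most $1-1/(4x^2)\le3x/4$. ∎

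## III. The Spiking Body: Dynamics & Control

### A. Dynamics of the body

A body with configuration $q$ and $J$ actuators obeys
$$M\ddot q+Kq=\varepsilon\big(BV-D\dot q-\nabla\Phi(\dot q)\big),\qquad s=B^\top q .\tag{2}$$
Here $V\in\{-1,1\}^J$ collects the controller outputs, $s_j$ is the strain at actuator $j$, and $\Phi$ is the friction potential. Actuator strengths are absorbed in the columns of $B$.

**Assumption 1 (Mechanics).** $M\succ0$ and $K,D\succeq0$ are symmetric, with $\ker K=\ker D\subseteq\ker B^\top$. The potential $\Phi$ is convex and $C^2$, has bounded Hessian, and satisfies $\nabla\Phi(0)=0$. At every point, its Hessian is positive definite on $\ker K$.

Let the columns of $E$ be an $M$-orthonormal basis of $\ker K$, the rigid motions. Let $\phi_1,\dots,\phi_N$ be $M$-orthonormal elastic modes with frequencies $\omega_n>0$. The mode to be selected is labeled 1, and need not be the slowest. Set
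$$v=E^\top M\dot q,\quad \eta_n=\phi_n^\top Mq,\quad r_n=(\dot\eta_n^2+\omega_n^2\eta_n^2)^{1/2},\quad \psi_{jn}=(B^\top\phi_n)_j .$$
Thus $v$ is the mass-normalized rigid velocity and $r_n$ is the velocity amplitude of mode $n$.

### B. A local spiking controller

Controller $j$ passes its own strain through a synapse,
$$z_j=C(p)\,s_j ,\tag{3}$$
where $C$ is a real, strictly proper transfer function with a Hurwitz realization. A bistable switch sets $V_j=1$ when $z_j\ge\delta$, sets $V_j=-1$ when $z_j\le-\delta$, and otherwise holds its value. The basic synapse is the leaky integrator
$$\dot z_j=-\rho z_j-s_j,\qquad\rho>0.\tag{4}$$

The relay controller of [1] corresponds to $C\equiv-1$. There the phase of the force is set by the threshold, which must be matched to the strain amplitude. Here it is set by the synapse.

### C. The closed loop

Since $\delta>0$, switching times cannot accumulate, and solutions exist for all $t\ge0$. We drop the rigid position from the state. A *gait* is a periodic orbit of the remaining variables. Write $C_n=C(\mathbf i\omega_n)$ and $u_j=|\psi_{j1}|$.

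**Assumption 2 (Nondegeneracy).** The frequencies $\omega_1,\dots,\omega_N$ are rationally independent, $C_n\ne0$ for all $n$, and $u_j>0$ for all $j$.

## IV. Competition Between Modes: The Factor-Two Law

### A. Main result

Define
$$d_n=\tfrac12\phi_n^\top D\phi_n,\quad \bar\kappa=\tfrac12\sup\phi_1^\top\nabla^2\Phi\,\phi_1,\quad \gamma_n=\frac{2\,\Im C_n}{\pi\omega_n},\quad H_n=\sum_j\frac{\psi_{jn}^2}{u_j}.\tag{5}$$
The *modal gains* are
$$G_1=\frac{\gamma_1H_1}{d_1+\bar\kappa},\qquad G_n=\frac{\gamma_nH_n}{d_n}\quad(n\ge2).\tag{6}$$

When $\gamma_1>0$, the speed and amplitude of the gait are determined by
$$\Psi(v,r)=\mathbb E\,\Phi(Ev+r\phi_1\cos\theta)+\frac{d_1}2r^2-\frac{2H_1\Im C_1}{\pi|C_1|}\,r .\tag{7}$$
Its Hessian is positive definite by Assumption 1. It is coercive, since by Jensen's inequality the first term is at least $\Phi(Ev)$. Also $\partial_r\Psi(v,0)<0$. Hence $\Psi$ has a unique minimizer $(v^*,r^*)$, and $r^*>0$.

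**Theorem IV.1 (Factor-two law).** *Let Assumptions 1 and 2 hold, and suppose that*
$$G_1>2\max\{0,G_2,\dots,G_N\}.\tag{8}$$
*Let $\mathcal K$ be any compact set of initial states on which $r_1>0$. Then there is $\varepsilon_0>0$ such that:*

*a) For all $\varepsilon,\delta\in(0,\varepsilon_0)$, the closed loop has an exponentially orbitally stable gait that attracts every solution starting in $\mathcal K$. Each controller switches exactly twice per period.*

*b) As $(\varepsilon,\delta)\to0$, the period tends to $2\pi/\omega_1$ and the switching times of the different controllers coalesce. Uniformly along the gait, $v\to v^*$, $r_1\to r^*$, and $r_n\to0$ for $n\ge2$.*

The selected mode may therefore start arbitrarily weak and its competitors arbitrarily strong.

With the synapse (4), each force in the limiting gait leads its own strain rate by the angle $\arctan(\rho/\omega_1)$. For a slow leak, every actuator thus approaches the phase alignment that is optimal in [1], whatever the amplitude and the load.

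**Proposition IV.2 (The factor two is sharp).** *Let Assumptions 1 and 2 hold with $J=1$, $K\succ0$ and $\Phi=0$. If $0<G_1<2\max_{n\ge2}G_n$, the conclusion of Theorem IV.1 fails. For small $\varepsilon,\delta$, a gait near the frequency of another mode attracts an open set that does not depend on $\varepsilon$ or $\delta$.*

**Corollary IV.3 (Any mode, any friction).** *Let Assumption 1 hold and let the frequencies be rationally independent. For every mode that strains all actuators, there is one synapse, common to all controllers, for which Theorem IV.1 selects that mode.*

*Proof.* Interpolate at the points $\pm\mathbf i\omega_n$ to obtain a real, strictly proper $C$ with denominator $(p+1)^{2N}$, such that $C_1=\mathbf i$ and $C_n=-\mathbf i$ for $n\ge2$. Then $G_n\le0<G_1$. ∎

This synapse uses knowledge of the frequencies. §V shows that crawlers need much less.

### B. The averaged dynamics

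Let $a_n=|C_n|r_n/\omega_n$ be the amplitude of mode $n$ after the synapse, and let $a^*=|C_1|r^*/\omega_1$. Put
$$\hat z_j=\sum_n\psi_{jn}a_n\cos\theta_n,\qquad \hat w=Ev+\sum_nr_n\phi_n\cos\theta_n,$$
$$P_n=\frac\pi2\sum_j\mathbb E\big[\psi_{jn}a_n\cos\theta_n\operatorname{sign}\hat z_j\big],\qquad \kappa_n=\mathbb E\big[\sin^2\theta_n\;\phi_n^\top\nabla^2\Phi(\hat w)\phi_n\big].$$
Note that $\kappa_n\ge0$ and $\kappa_1\le\bar\kappa$. On $\{a_1>0\}$, the *averaged system* is
$$v'=-E^\top\mathbb E\nabla\Phi(\hat w),\qquad \tfrac12(a_n^2)'=\gamma_nP_n-(d_n+\kappa_n)a_n^2 .\tag{9}$$
We never use uniqueness of its solutions.

**Lemma IV.4 (Averaging).** *Let Assumptions 1 and 2 hold. Take solutions starting in $\mathcal K$, with $(\varepsilon_\nu,\delta_\nu)\to0$. Along a subsequence, $(v,a)$ converges locally uniformly in $\tau\ge0$ to a path that solves (9) as long as $a_1>0$.*

*Proof.* See Appendix I.A. ∎

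The terms $P_n$ reduce to the function $L$. For a set $S$ of modes, let $Z_j^S=\sum_{n\in S}\psi_{jn}a_ne^{\mathbf i\theta_n}$, and let $Z_j$ be the sum over all modes. Average first over a common rotation of all phases, and then over a rotation of the phases in $S$ alone. This gives
$$\sum_{n\in S}P_n=\sum_j\mathbb E\frac{\Re(Z_j^S\bar Z_j)}{|Z_j|}=\sum_j\mathbb E\Big[|Z_j^S|\,L\Big(\frac{|Z_j^S|}{|Z_j-Z_j^S|}\Big)\Big].$$
In particular, every $P_n$ is nonnegative. With $Y_j=|Z_j-\psi_{j1}a_1e^{\mathbf i\theta_1}|$,
$$P_1=\sum_ju_ja_1\,\mathbb EL\Big(\frac{u_ja_1}{Y_j}\Big),\qquad P_\perp:=\sum_{n\ge2}P_n=\sum_j\mathbb E\Big[Y_jL\Big(\frac{Y_j}{u_ja_1}\Big)\Big].\tag{10}$$
At each controller, all the competing modes act as one tone of random amplitude $Y_j$.

### C. A global Lyapunov function

Under (8), fix $G>0$ with $G_n\le G<G_1/2$ for all $n\ge2$. Let $\chi$ equal 1 on $(0,0.8G]$, equal 0 on $[0.84G,\infty)$, and be affine in between. Define
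$$U=\sum_{n\ge2}\frac{H_na_n^2}{2Gd_n},\qquad h(a)=\int_a^\infty\frac{\chi(x)}{\gamma_1x}\,dx,\qquad W=\frac U{2G^2}+h(a_1).\tag{11}$$
Since $h(a)\to\infty$ as $a\to0$, a bound on $W$ keeps $a_1$ away from zero.

**Lemma IV.5 (Mode selection).** *Under (8), for every $\ell>0$ there is $c>0$ such that each solution of (9) with $W(0)\le\ell$ satisfies $W(\tau)\le e^{-c\tau}W(0)$.*

*Proof.* Let
$$X=\sum_{n\ge2}H_na_n^2=\sum_j\mathbb EY_j^2/u_j,$$
and recall that $H_1=\sum_ju_j$. Since $P_n\ge0$, $\kappa_n\ge0$ and $G_n\le G$, equation (9) gives
$$U'\le P_\perp-X/G.$$

*Step 1: the competitors are bounded.* Use $L\le1$ in (10), together with $Y_j\le Gu_j/2+Y_j^2/(2Gu_j)$. This yields
$$U'\le\frac{GH_1}2-\frac X{2G}.\tag{12}$$

*Step 2: a weak mode 1 invades.* For $t>0$ and $Y>0$,
$$\frac1{2Y}-\Big(\frac3{4t}-\frac{Y^2}{4t^3}\Big)=\frac{(Y-t)^2(Y+2t)}{4Yt^3}\ge0 .$$
Take $t=Gu_j$ and suppose $a_1\le0.84G$. Since $0.84<8/(3\pi)$, we also have $2/(\pi u_ja_1)\ge3/(4t)$. By (1) and (10),
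$$\frac{P_1}{a_1^2}\ge\sum_ju_j^2\,\mathbb E\min\Big\{\frac1{2Y_j},\frac2{\pi u_ja_1}\Big\}\ge\frac{3H_1}{4G}-\frac X{4G^3}.$$
Moreover, (9) gives $a_1'/(\gamma_1a_1)\ge P_1/a_1^2-H_1/G_1$. When these bounds are combined with (12), the terms in $X$ cancel:
$$\frac{U'}{2G^2}-\frac{a_1'}{\gamma_1a_1}\le-H_1\Big(\frac1{2G}-\frac1{G_1}\Big)=:-c_1<0 .\tag{13}$$

*Step 3: a strong mode 1 suppresses the others.* Suppose $a_1\ge0.8G$. By (1) and (10), $P_\perp\le3X/(4a_1)\le15X/(16G)$. Hence
$$U'\le-\frac X{16G}\le-\frac{d_{\min}}8\,U,\qquad d_{\min}=\inf_nd_n.\tag{14}$$

*Step 4: the two ranges overlap.* $W'$ is the sum of $\chi(a_1)$ times the left side of (13) and $1-\chi(a_1)$ times $U'/(2G^2)$. Each estimate applies wherever its weight is nonzero, so
$$W'\le-c_1\chi-\frac{d_{\min}}8(1-\chi)\frac U{2G^2}.$$
Thus $W\le\ell$ persists. For $a_1\le0.8G$ we have $h\le\ell=\ell\chi$. For $a_1\ge0.8G$ we have $h\le\chi\log(1.05)/\gamma_1$. Therefore $W\le\text{const}\cdot\chi+(1-\chi)U/(2G^2)$, which gives $W'\le-cW$. ∎

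### D. From mode selection to a stable gait

In the limit $\varepsilon=0$, let $\mathcal O$ be the periodic motion with $v=v^*$, $r_1=r^*$, $r_n=0$ for $n\ge2$, and the synapses in steady state.

**Proposition IV.6 (A basin of fixed size).** *Let Assumptions 1 and 2 hold, with $\gamma_1>0$ and $G_n<2a^*$ for all $n\ge2$. Then $\mathcal O$ has a neighborhood $\mathcal N$, independent of $\varepsilon$ and $\delta$, with the following property. For small $\varepsilon,\delta>0$, all solutions starting in $\mathcal N$ converge to one exponentially orbitally stable gait. This gait has two switches per controller and period, and satisfies Theorem IV.1b).*

*Proof.* See Appendix I.B. ∎

*Proof of Theorem IV.1.* Consider any limit path from Lemma IV.4. By Lemma IV.5, $a_1$ stays bounded away from zero, so the path solves (9) for all $\tau$, and $W\to0$. Hence $a_n\to0$ for every $n\ge2$ with $H_n>0$. If $H_n=0$, then $P_n=0$ and $a_n\to0$ as well.

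By (10), $P_1/a_1\to H_1$. Integration by parts gives $\kappa_1r_1=\mathbb E[\cos\theta_1\,\phi_1^\top\nabla\Phi(\hat w)]$. Since $\nabla\Phi$ is globally Lipschitz, the pair $x=(v,r_1)$ obeys
$$x'=-\nabla\Psi(x)+o(1).$$
Let $x^*=(v^*,r^*)$. Outside any ball about $x^*$, convexity gives
$$\langle\nabla\Psi(x),x-x^*\rangle\ge\Psi(x)-\Psi(x^*)\ge c\,|x-x^*|$$
for some $c>0$. Thus $x\to x^*$.

Since $h(a_1)\to0$, we have $a^*\ge0.84G$. So $G_n<2a^*$, and Proposition IV.6 applies.

If the theorem failed, there would be solutions starting in $\mathcal K$, with $(\varepsilon_\nu,\delta_\nu)\to0$, that never enter $\mathcal N$. Their limit path tends to $(v^*,a^*,0,\dots,0)$, and their synaptic transients vanish (Appendix I.A). So they lie in $\mathcal N$ at some fixed $\tau$ for large $\nu$, a contradiction. ∎

*Proof of Proposition IV.2.* Let $n\ge2$ maximize $G_n$. Then $G_n>0$, so $\gamma_n>0$ and $\psi_{1n}\ne0$. Also $G_k<2G_n$ for all $k\ne n$. With one actuator, the ratios of the gains do not depend on which mode is labeled 1. With $\Phi=0$, $a^*$ equals the gain of the mode labeled 1. Relabel mode $n$ as mode 1 and apply Proposition IV.6. The resulting open set contains states in which the original mode 1 is present. ∎

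**Remark 1 (Steep friction).** The constant $\bar\kappa$ enters only through $\kappa_1\le\bar\kappa$. If $|\phi_1^\top\nabla\Phi|\le f_0$, then $\kappa_1r_1\le f_0$. We may therefore replace $\bar\kappa$ by any $\kappa>0$ for which (8) holds, as long as $a_1\ge a_0:=|C_1|f_0/(\omega_1\kappa)$.

If $a_0<0.8G$, the set $\{W<h(a_0)\}$ is nonempty, enforces this bound, and is invariant for (9). Theorem IV.1 then holds for its compact subsets. These sets exhaust $\{r_1>0\}$ as $f_0\to0$, however steep the friction law is.

## V. Crawlers With Any Number of Segments

Consider masses $m_0,\dots,m_N$ joined by $N$ actuated links, each with its own copy of (4). In units where the stiffness and the actuator strength are 1,
$$m_i\ddot q_i=T_{i+1}-T_i-\varepsilon R(\dot q_i),\qquad T_j=s_j+\varepsilon(b\dot s_j-V_j),\tag{15}$$
with $s_j=q_j-q_{j-1}$, $T_0=T_{N+1}=0$ and $b>0$. For $N=1$ and equal masses, this is the body of [1]. We now order the modes by increasing frequency.

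**Assumption 3 (Anisotropic friction).** $R$ is bounded and $C^1$, with $R(0)=0$ and $0<R'\le\Lambda$. Moreover, $R(u)+R(-u)<0$ for $u\ne0$.

The shifted hyperbolic tangent used in [1] satisfies this assumption.

### A. A slow synapse selects the fundamental mode

**Theorem V.1.** *Let $N\ge1$, let Assumption 3 hold, and suppose that*
$$\Big(1+\frac{\rho^2}{\Omega^2}\Big)\Big(1+\frac{\Lambda}{b\,\Omega^2}\Big)\le\frac75,\qquad\Omega:=2\sin\frac\pi{2(N+1)} .\tag{16}$$
*Then, for Lebesgue-almost every mass vector in a neighborhood of $(1,\dots,1)$, Theorem IV.1 applies to the fundamental mode. In the limiting gait all links extend and contract together, and the crawler advances: $v^*>0$.*

*Proof.* See Appendix II.A. ∎

For example, if $\Lambda\le b\Omega^2/4$, every leak $0<\rho\le\Omega/3$ works. The designer needs only a lower bound on the fundamental frequency.

Exactly equal masses are covered when $N+1$ is prime or a power of two, since the frequencies are then rationally independent [17]. The exclusion of $r_1=0$ cannot be removed. For $N=2$ and equal masses, solutions with $q_0=q_2$, $z_1=-z_2$ and $V_1=-V_2$ keep $r_1=0$ forever.

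### B. Long crawlers need not be made of lightly damped segments

The slow modes of a long body are lightly damped even when its segments are overdamped. To exploit this, fix any $b,\delta,\rho>0$ and a positive continuous mass profile $\varrho$ on $[0,1]$.

The *long crawler* is (15) with $\varepsilon=1$, masses $m_i=\varrho(i/N)$, friction law $N^{-1}R(\cdot/N)$, and leak $\rho/N$. The total friction is thus of the order of one actuator force, and its characteristic speed scales with length.

We compute $v$ and $r_n$ after replacing $(t,q,m_i)$ by $(t/N,\;q/N^2,\;m_i/N)$. The limiting body is a rod with modes
$$-\partial_x^2\phi_n=\omega_n^2\varrho\,\phi_n,\qquad\partial_x\phi_n(0)=\partial_x\phi_n(1)=0,\qquad\int_0^1\varrho\,\phi_n^2\,dx=1 .\tag{17}$$
Its gains and the pair $(v^*,r^*)$ are defined by (5)–(7), with sums over segments replaced by integrals and $\psi_{jn}$ by $\partial_x\phi_n$. We take $d_n=b\omega_n^2/2$ and $\bar\kappa=\frac\Lambda2\int\phi_1^2$.

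**Theorem V.2.** *Let Assumption 3 hold. Suppose that the rod frequencies are rationally independent and that $G_1>2\sup_{n\ge2}G_n$. For each $N$, take a solution of the long crawler. Assume that initially the mean squares of $\dot q_i/N$, $s_j/N$ and $z_j/N^2$ are bounded, and $r_1$ is bounded away from zero, uniformly in $N$. Then*
$$\lim_{N\to\infty}\ \limsup_{t\to\infty}\Big(|v-v^*|+|r_1-r^*|+\sum_{n\ge2}r_n^2\Big)=0 .$$
*In particular, the speed of the center of mass eventually stays within $o(N)$ of $Nv^*(\int\varrho)^{-1/2}>0$.*

*If $(1+\rho^2/\pi^2)\big(1+\Lambda/(b\pi^2)\big)<3/2$, both hypotheses on the rod hold for a residual set of profiles in a $C^0$-neighborhood of $\varrho\equiv1$.*

*Proof.* See Appendix II.B. ∎

## VI. Conclusion & Perspectives

In a generic lightly damped body, uncoupled spiking controllers agree on one resonance whenever its gain is positive and more than twice every other gain. A nearly uniform chain with a slow integrating synapse and little friction has a ratio close to three or larger, whatever its length. Resonant crawling, obtained in [1] by tuning one threshold, thus emerges in multi-segmented bodies without frequency matching or communication.

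The results are asymptotic. The bound $\varepsilon_0$ is not explicit and depends on $\mathcal K$. For long crawlers we prove approximate convergence rather than exact periodicity, and the resonant strain grows with length, so nonlinear elasticity will eventually matter. The selected gait is a standing wave, and we do not claim that it is the fastest among all controls. Natural next steps are bodies with commensurate frequencies, explicit bounds on $\varepsilon_0$, and nonreciprocal sensing that selects traveling waves.

## Appendix I: Proofs of Section IV

### A. Proof of Lemma IV.4

Let $w_n=\eta_n-\mathbf i\dot\eta_n/\omega_n$ and $y_n=C_nw_n$, so that $|y_n|=a_n$. Then (2) reads
$$\dot v=-\varepsilon E^\top\nabla\Phi(\dot q),\qquad\dot y_n=\mathbf i\omega_ny_n-\mathbf i\varepsilon\frac{C_n}{\omega_n}g_n,\tag{18}$$
where
$$g_n=\sum_j\psi_{jn}V_j-\phi_n^\top\big(D\dot q+\nabla\Phi(\dot q)\big).$$

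Realize the synapse as $\dot\zeta_j=A_s\zeta_j+b_ss_j$, $z_j=c_s^\top\zeta_j$. Its transient is
$$\xi_j=\zeta_j-\sum_n\psi_{jn}\Re\big[(\mathbf i\omega_n-A_s)^{-1}b_sw_n\big].$$
It satisfies $\dot\xi_j=A_s\xi_j+O(\varepsilon)$ on bounded sets, and
$$z_j=\sum_n\psi_{jn}\Re y_n+c_s^\top\xi_j.$$

By Gronwall's inequality, $v$ and $e^{-\mathbf i\omega_nt}y_n$ are bounded and equi-Lipschitz in $\tau$ on compact intervals. Extract locally uniform limits $v(\tau)$ and $\tilde y_n(\tau)$. Since $A_s$ is Hurwitz, $\xi\to0$ locally uniformly on $\tau>0$.

Consequently, $V_j$ equals the sign of $\sum_n\psi_{jn}\Re\big(\tilde y_n(\tau)e^{\mathbf i\omega_nt}\big)$, except when this sum is $o(1)$. While $a_1>0$, the sum vanishes only on a null set of phases, because $u_j>0$. By Lemma II.1, the exceptional times have vanishing measure in $\tau$. The same lemma lets us replace the right sides of the integrated equations for $v$ and $a_n^2$ by their phase averages.

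It remains to compute these averages. With $y_n=a_ne^{\mathbf i\theta_n}$,
$$\tfrac12(a_n^2)'=\frac{a_n}{\omega_n}\big(\Im C_n\cos\theta_n-\Re C_n\sin\theta_n\big)g_n .$$
In the actuator part of $g_n$, the sine term averages to zero under $\theta\mapsto-\theta$. What remains is $\gamma_nP_n$.

For the dissipative part, use the equivalent identity $\frac12(r_n^2)'=\dot\eta_ng_n$, and shift the phases so that $\dot\eta_n=r_n\cos\theta_n$. The damping contributes $-d_nr_n^2$. After integration by parts in $\theta_n$, the friction contributes $-\kappa_nr_n^2$. This gives (9). ∎

### B. Proof of Proposition IV.6

*Step 1: the return map.* In the variables $x=(v,y,\xi)$, the system has the form
$$\dot x=A_0x+\varepsilon\big(F(x)+\tilde BV\big),\qquad F\in C^1.$$
Let $T=2\pi/\omega_1$. On the section where $y_1$ is real and positive, use the coordinates $p=(v,r_1,y_2,\dots,y_N,\xi)$, and put $p^*=(v^*,r^*,0,\dots,0)$.

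For $\varepsilon=0$, the motion from $p^*$ has $z_j=\psi_{j1}a^*\cos\omega_1t$. Both $z_j$ and $\dot z_j$ are linear functions of the positions and the synaptic states. So, for $p$ near $p^*$ and small $\varepsilon,\delta$, the signal $z_j$ stays $C^1$-close to this cosine until the return. Controller $j$ therefore starts with $V_j=\operatorname{sign}\psi_{j1}$ and switches exactly twice, near $T/4$ and $3T/4$.

Different controllers may switch in any order, so smoothness needs an argument. Treat the $2J$ switching times as free parameters. The function $\Theta(t)=\int_0^tV$ has derivatives in these parameters that are bounded and vary continuously in $L^1(dt)$. The variable $\tilde x=x-\varepsilon\tilde B\Theta$ solves an equation whose right side is $C^1$ in $(\tilde x,\Theta)$. Hence $\tilde x$ is $C^1$ in $p$ and the parameters.

Since $\tilde B$ acts only on velocities, $z_j$ and $\dot z_j$ are functions of $\tilde x$. Thus $z_j$ is jointly $C^1$ in time, $p$ and the parameters. At $\varepsilon=0$, the switching conditions $z_j=\pm\delta$ have a diagonal, invertible Jacobian in the switching times. By the implicit function theorem, these times are $C^1$ in $p$.

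Variation of constants gives $x(t)=e^{A_0t}x(0)+\varepsilon I(t,p)$, where $I$ is $C^1$ for $t$ near $T$. Write the return time as $T+\varepsilon\vartheta$ and divide the condition $\Im y_1=0$ by $\varepsilon$. The implicit function theorem shows that $\vartheta$ is $C^1$ in $p$. The return map is therefore
$$\Pi(p)=\Pi_0p+\varepsilon Q(p,\varepsilon,\delta),\tag{19}$$
where $Q$ and $\partial_pQ$ are continuous, including at $\varepsilon=\delta=0$.

The linear map $\Pi_0$ is the identity on $(v,r_1)$, multiplication by $\mu_n=e^{\mathbf i\omega_nT}$ on $y_n$, and $e^{A_sT}$ on each $\xi_j$. By rational independence, the numbers $1,\mu_n,\bar\mu_n$ ($n\ge2$) are distinct.

*Step 2: the diagonal blocks of $Q_1=\partial_pQ(p^*,0,0)$.* Let $y_2=\dots=y_N=0$, $\xi=0$ and $\varepsilon=\delta=0$. The $(v,r_1)$-component of $Q$ is then $-T\nabla\Psi$. It vanishes at $p^*$, and the corresponding block of $Q_1$ is $-T\nabla^2\Psi\prec0$.

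Now perturb $y_n$ by $\Delta y$. This changes $z_j$ by $\Delta z_j=\psi_{jn}\Re(\Delta y\,e^{\mathbf i\omega_nt})$. To first order, it adds to $V_j$ an impulse of weight $2\Delta z_j/(\omega_1a^*u_j)$ at each of its two switches. It also changes $\dot\eta_n$ by $\Re(\mathbf i\omega_n\Delta y\,e^{\mathbf i\omega_nt}/C_n)$.

Insert these variations in (18) and integrate over one period. The complex-linear part of the $y_n$-block of $Q_1$ is $\mu_nT\lambda_n$, where
$$\lambda_n=-\frac{\mathbf iC_nH_n}{\pi\omega_na^*}-d_n-\frac1{2T}\int_0^T\phi_n^\top\nabla^2\Phi\,\phi_n\,dt+\frac{\mathbf i\omega_n\vartheta}T .$$
Consequently,
$$\Re\lambda_n\le\frac{\gamma_nH_n}{2a^*}-d_n=d_n\Big(\frac{G_n}{2a^*}-1\Big)<0 .$$

*Step 3: contraction.* Complexify, and split the space into the eigenspaces of $\Pi_0$ for $1$, $\mu_n$ and $\bar\mu_n$, together with the $\xi$-space. These blocks have disjoint spectra. Solving Sylvester equations gives a real matrix $S$ such that $Q_1+\Pi_0S-S\Pi_0=Q_d$, the block-diagonal part of $Q_1$. Hence
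$$(\mathbb I+\varepsilon S)^{-1}(\Pi_0+\varepsilon Q_1)(\mathbb I+\varepsilon S)=\Pi_0+\varepsilon Q_d+O(\varepsilon^2).$$

The blocks of $\Pi_0+\varepsilon Q_d$ are $\mathbb I-\varepsilon T\nabla^2\Psi$, the numbers $\mu_n(1+\varepsilon T\lambda_n)$ and their conjugates, and a perturbation of $e^{A_sT}$. So there are a fixed norm and $c>0$ for which the right side has norm at most $1-2c\varepsilon$ when $\varepsilon$ is small.

By continuity of $\partial_pQ$, the map $\Pi$ is then a $(1-c\varepsilon)$-contraction in the norm $|(\mathbb I+\varepsilon S)^{-1}\cdot|$. This holds on a convex neighborhood of $p^*$ that does not depend on $\varepsilon$ or $\delta$.

The $(v,r_1)$-component of $Q(p^*,0,0)$ vanishes, so we can solve $(\mathbb I-\Pi_0)p_1=Q(p^*,0,0)$. The point $p_\varepsilon=p^*+\varepsilon p_1$ satisfies $\Pi(p_\varepsilon)-p_\varepsilon=o(\varepsilon)$ as $(\varepsilon,\delta)\to0$. Therefore a ball of fixed radius about $p_\varepsilon$ is invariant. It contains a unique fixed point, which attracts the ball exponentially and tends to $p^*$.

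The corresponding gait has the stated properties. Finally, every solution starting in a small fixed neighborhood of $\mathcal O$ reaches this ball within time $2T$. ∎

## Appendix II: Proofs of Section V

### A. Proof of Theorem V.1

Assumption 1 holds with $\Phi(\dot q)=\sum_i\int_0^{\dot q_i}R$.

*The gains for equal masses.* Put $\alpha=\pi/(2N+2)$. Then
$$\omega_n=2\sin n\alpha,\quad\psi_{jn}=\omega_n\sqrt{\tfrac2{N+1}}\sin2jn\alpha,\quad d_n=\frac{b\omega_n^2}2,\quad\gamma_n=\frac2{\pi(\rho^2+\omega_n^2)},$$
and $\bar\kappa\le\Lambda/2$. Sum the identity $\sin^2nx/\sin x=\sum_{l=1}^n\sin(2l-1)x$ over $x=2j\alpha$. This gives
$$S_n:=\sum_{j=1}^N\frac{\sin^22jn\alpha}{\sin2j\alpha}=\sum_{l=1}^n\cot(2l-1)\alpha .$$
By (6) and (16), for $n\ge2$,
$$\frac{G_n}{G_1}\le\frac{S_n}{S_1}\,\frac{\rho^2+\omega_1^2}{\rho^2+\omega_n^2}\Big(1+\frac\Lambda{b\omega_1^2}\Big)\le\frac75\,\sigma_n,\qquad\sigma_n:=\frac{S_n\sin^2\alpha}{S_1\sin^2n\alpha}.$$

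We claim that $\sigma_n\le0.35$. Since $\cot(2l-1)\alpha\le(\cot\alpha)/(2l-1)$ for $l\le N$, we have $S_n/S_1\le\sum_{l\le n}1/(2l-1)$.

- For $n=2$, put $x=\tan^2\alpha$. Direct computation gives $\sigma_2=(1-x^2)/(3-x)$. This is below $0.35$, because $x^2-0.35x+0.05$ has no real root.
- For $n=3$, we have $\alpha\le\pi/8$, so $\sin3\alpha/\sin\alpha\ge1+\sqrt2$. Hence $\sigma_3\le\frac{23}{15}(1+\sqrt2)^{-2}<0.27$.
- For $n\ge4$, use $\sin n\alpha/\sin\alpha\ge2n/\pi$. Hence $\sigma_n\le\frac{n+2}3\cdot\frac{\pi^2}{4n^2}<0.31$.

Thus $G_n/G_1\le0.49$. By continuity, (8) and $\psi_{j1}>0$ persist for nearby masses.

*Rational independence.* The numbers $\omega_n^2$ are the eigenvalues of the Jacobi matrix $\sum_im_i^{-1}e_ie_i^\top$, where $e_0,\dots,e_N$ are the columns of the difference matrix $q\mapsto s$. They are simple, hence analytic in the masses on the positive orthant.

The vectors $e_0,\dots,e_{N-1}$ are linearly independent. Take $m_i=x^{-i}$ and let $x\to0$. By the min–max principle, the eigenvalues have the distinct orders $1,x,\dots,x^{N-1}$. So no integer relation among the frequencies holds identically. Each relation therefore holds on a null set, and there are countably many relations.

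*Direction of motion.* Choose $E$ with positive entries. Assumption 3 and the symmetry of $\cos\theta$ give $\partial_v\Psi(0,r^*)<0$. Hence $v^*>0$. ∎

### B. Proof of Theorem V.2

Rescale $(t,q,z)$ to $(t/N,\;q/N^2,\;z/N^2)$, and now write $\varepsilon=1/N$. With $\partial$ the difference matrix, the long crawler becomes (2) with
$$M=\varepsilon\operatorname{diag}\varrho(i\varepsilon),\quad K=\varepsilon^{-1}\partial^\top\partial,\quad D=bK,\quad B=\partial^\top,\quad\Phi=\varepsilon\sum_i\int_0^{\dot q_i}R .$$
The synapses obey $\dot z_j=-\rho z_j-s_j/\varepsilon$, and the threshold is $\delta\varepsilon^2$.

This is the standard difference scheme for (17). For each fixed $n$, its frequency converges to that of the rod, and its mode and difference quotient $\psi_{jn}/\varepsilon$ converge uniformly. Below, $c_0$ denotes constants independent of $N$ and $l$.

*Step 1: uniform bounds.* The modal equations are
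$$\ddot\eta_n+\varepsilon b\omega_n^2\dot\eta_n+\omega_n^2\eta_n=\varepsilon\omega_nf_n,\qquad\sum_nf_n^2\le c_0 .$$
The bound follows from Bessel's inequality, since $V$ and $R$ are bounded.

Let $\mathcal E_l=\frac12\sum_{n\ge l}r_n^2$ and $\mu=\varepsilon b\omega_l^2/4$, and suppose $\varepsilon b\omega_l\le1$. Then $\tilde{\mathcal E}=\mathcal E_l+\mu\sum_{n\ge l}\eta_n\dot\eta_n$ lies between $\frac34\mathcal E_l$ and $\frac54\mathcal E_l$. Young's inequality gives
$$\frac{d\tilde{\mathcal E}}{dt}\le\sum_{n\ge l}\Big(-\frac{\varepsilon b}4\omega_n^2\dot\eta_n^2-\frac\mu2\omega_n^2\eta_n^2+\frac{5\varepsilon}{4b}f_n^2\Big)\le-\mu\mathcal E_l+c_0\varepsilon .$$
Hence, for fixed $l$ and large $N$,
$$\mathcal E_l(\tau)\le c_0e^{-b\omega_l^2\tau/5}+c_0\omega_l^{-2}\qquad(\tau\ge0).\tag{20}$$

Taking $l=1$ bounds the elastic energy for all time. By Chebyshev's inequality, the total friction then opposes $v$ whenever $|v|$ is large. So $v$ is also uniformly bounded.

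*Step 2: averaging.* Translate slow time by any $\tau_N\ge0$. By Step 1 and (18), $v$ and each $e^{-\mathbf i\omega_nt}y_n$ are bounded and equi-Lipschitz in $\tau$. A diagonal subsequence converges. We claim that the limit solves the rod version of (9) wherever $a_1>0$.

Work on a compact interval on which $a_1>0$ and which stays away from the initial time. By (20), the modes $n\ge l$ contribute $O(\omega_l^{-2})$ to the mean squares of the velocity and of $s_j/\varepsilon$. Their effect on the friction is small because $R$ is Lipschitz.

Put $z_j^l=\sum_{n<l}(\psi_{jn}/\varepsilon)\Re y_n$. The difference $z_j-z_j^l$ is the response of the stable synapse to the strain of the modes $n\ge l$, up to a term that vanishes as $N\to\infty$. Its mean square is therefore $O(\omega_l^{-2})+o(1)$.

For any $\beta>0$, we have $V_j=\operatorname{sign}z_j^l$ unless
$$|z_j^l|\le\beta\qquad\text{or}\qquad|z_j-z_j^l|+\delta\varepsilon^2\ge\beta .$$
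Consider the limiting measure of each event in $(x,\tau)$. For the first, apply Lemma II.1 and average over $\theta_1$ first. Since $\partial_x\phi_1\ne0$ on $(0,1)$, this measure tends to zero with $\beta$, uniformly in $l$. For the second, Chebyshev's inequality gives $O(\omega_l^{-2}\beta^{-2})$.

The same estimates compare the truncated and full phase averages of the rod. Apply Lemma II.1 to the first $l-1$ phases, as in Appendix I.A. Letting $N\to\infty$, then $l\to\infty$, then $\beta\to0$ proves the claim.

*Step 3: the Lyapunov function.* Define $W$ by (11), using the data of the rod. We have $H_n\le Gd_n/\gamma_n=O(\omega_n^4)$ and $a_n=O(r_n/\omega_n^2)$. Thus $X\le c_0\sum r_n^2$, and the $n$th term of $U$ is $O(r_n^2/\omega_n^2)$.

So $W$ is continuous under coordinatewise convergence on bounded subsets of $\ell^2$, wherever $r_1>0$. The series for $U'$ is absolutely bounded by $P_\perp+c_0X$, which justifies termwise differentiation almost everywhere. The random series in (10) converge in mean square. The proof of Lemma IV.5 therefore applies with integrals in place of sums over $j$.

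We also evaluate $W$ on the crawler's amplitudes $r_n$, setting $r_n=0$ for $n>N$.

*Step 4: all times.* Choose $\ell$ such that initially $W\le\ell-1$ for every $N$. Suppose that, for infinitely many $N$, $W$ first reaches $\ell$ at a time $\tau_N$. Translate by $\tau_N$ and pass to a limit. If $\tau_N$ stays bounded, Lemma IV.5 gives $\ell\le\ell-1$. If $\tau_N\to\infty$, it gives $\ell\le e^{-c\tau}\ell$ for all $\tau>0$. Both are false. Hence $W<\ell$ for all time when $N$ is large.

Now take any $\tau_N\to\infty$. Every limit of the translates is a bounded solution of (9) on the whole real line, with $W\le\ell$. Lemma IV.5 forces $W\equiv0$, so $r_n\equiv0$ for $n\ge2$.

The pair $(v,r_1)$ is then a bounded solution of the gradient flow of $\Psi$ on the whole line. Since $\Psi$ is strongly convex on bounded sets, this solution is the constant $(v^*,r^*)$. The tail bound (20) upgrades coordinatewise convergence to $\sum_{n\ge2}r_n^2\to0$. As $\tau_N$ was arbitrary, the stated limit follows. Finally, $v^*>0$ as in Appendix II.A.

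*Step 5: admissible profiles.* For $\varrho\equiv1$, we have $\omega_n=n\pi$, and the computation of Appendix II.A gives
$$\sigma_n=\frac1{n^2}\sum_{l\le n}\frac1{2l-1}\le\frac13\qquad(n\ge2).$$
Under the stated inequality, $\sup_{n\ge2}G_n/G_1<1/2$.

Each $\phi_n\in C^2$, and hence each $G_n$, depends continuously on $\varrho\in C^0$. Uniformly for $\varrho$ near 1, $|\partial_x\phi_1|$ is at least a constant times $x(1-x)$. The Cauchy–Schwarz and Hardy inequalities then give
$$H_n\le c_0\|\partial_x\phi_n\|_2\,\|\partial_x^2\phi_n\|_2\le c_0\omega_n^3 .$$
So $G_n\le c_0/n$ uniformly, and the gain condition persists in a neighborhood of $\varrho\equiv1$.

The frequencies are simple, hence analytic in $\varrho$. At $\varrho\equiv1$, the perturbation $\cos2n\pi x$ changes $\omega_n$, and no other frequency, to first order. Each integer relation therefore defines a closed, nowhere dense set of profiles. Baire's theorem completes the proof. ∎

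## References

[1] J. Arbelaiz, A. Franci, N. E. Leonard, R. Sepulchre, and B. Bamieh, "Spiking control systems for soft robotics: a rhythmic case study in a soft robotic crawler," arXiv:2509.02968, 2025.

[2] A. Vilfan and T. Duke, "Synchronization of active mechanical oscillators by an inertial load," *Phys. Rev. Lett.*, vol. 91, 114101, 2003.

[3] M. M. Williamson, "Robot arm control exploiting natural dynamics," Ph.D. thesis, MIT, 1999.

[4] R. Yang *et al.*, "Self-excited actuation enables adaptive and resilient flapping-wing flight," arXiv:2609.19480, 2026.

[5] P. Paoletti and L. Mahadevan, "A proprioceptive neuromechanical theory of crawling," *Proc. R. Soc. B*, vol. 281, 2014.

[6] T. Iwasaki and M. Zheng, "Sensory feedback mechanism underlying entrainment of central pattern generator to mechanical resonance," *Biol. Cybern.*, vol. 94, 2006.

[7] Y. Futakata and T. Iwasaki, "Formal analysis of resonance entrainment by central pattern generator," *J. Math. Biol.*, vol. 57, 2008.

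[8] Y. Futakata and T. Iwasaki, "Entrainment to natural oscillations via uncoupled central pattern generators," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[9] E. Petri, R. Postoyan, and W. P. M. H. Heemels, "Rhythmic neuromorphic control of a pendulum: A hybrid systems analysis," arXiv:2504.06046, 2025.

[10] A. Cecconi, M. Bin, L. Marconi, and R. Sepulchre, "Event-based analysis of neuromorphic feedback systems," arXiv:2611.13832, 2026.

[11] P. Gidoni, A. Margheri, and C. Rebelo, "Limit cycles for dynamic crawling locomotors with periodic prescribed shape," *Z. Angew. Math. Phys.*, vol. 74, 46, 2023.

[12] B. van der Pol, "On oscillation hysteresis in a triode generator with two degrees of freedom," *Phil. Mag.*, vol. 43, 1922.

[13] W. E. Lamb, "Theory of an optical maser," *Phys. Rev.*, vol. 134, 1964.

[14] J. J. Jones, "Hard-limiting of two signals in random noise," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

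[15] A. Gelb and W. E. Vander Velde, *Multiple-Input Describing Functions and Nonlinear System Design*. McGraw-Hill, 1968.

[16] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[17] P. C. Hemmer, "Dynamic and stochastic types of motion in the linear chain," thesis, Trondheim, 1959.
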